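# How Many Latent Dimensions Does a Wasserstein GAN Use? The LQG Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a Gaussian population, the quadratic Wasserstein GAN with a linear generator performs PCA and uses every latent dimension it is offered. We ask how many it uses when it is given $n$ samples. We show that the optimal generator can be exactly singular, even though nothing is regularized and the sample covariance is accurate and nonsingular. For arbitrary data, we bound the rank of every local minimizer in terms of the geometry of the sample. For Gaussian data with a regular spectrum, we determine the rank of every global minimizer to first order: it is the number of eigenvalues above the reverse water-filling level at rate $\log n$. In particular, if the eigenvalues are $l^{-\alpha}$ with $\alpha>1$, the generator has rank $(2/\alpha+o(1))\log n$, however much larger the latent and ambient dimensions are. We also identify the learned covariance and the exact asymptotic generalization error.

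## 1 Introduction

The generator of a Generative Adversarial Network (GAN) [1] turns $r$ random inputs into a sample. The designer chooses $r$, but training decides how many of the inputs affect the output. Feizi, Farnia, Ginart and Tse [2] introduced a benchmark in which such matters can be settled: a linear generator, a quadratic loss and Gaussian data (LQG). Let $\mathbb Q_n$ be the empirical distribution of independent samples $y_1,\dots,y_n$ from $\mathbb P_Y=\mathcal N(0,K)$ on $\mathbb R^d$. Their *W2GAN* is

$$\min_{G\in\mathbb R^{d\times r}} W_2^2(\mathbb Q_n,\mathbb P_{GX}),\qquad X\sim\mathcal N(0,I_r).\tag{1}$$

They solved two modifications of (1). With $\mathbb P_Y$ in place of $\mathbb Q_n$, the solution is the $r$-PCA of $K$. With the discriminator restricted to quadratic functions (the *quadratic GAN*), it is the $r$-PCA of the sample covariance. Both solutions have rank $r$ when $r\le\min(n,d)$. For (1) itself, they showed that the scale of an isotropic generator converges slowly.

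Does the solution of (1) also have full rank? If not, how many dimensions does it keep? A generator of deficient rank places all of its samples in a proper subspace, so this failure, unlike an error of scale, cannot be repaired by rescaling the output.

### 1.1 Examples

Our results give the following answers when $r=d$. The first two hold with probability tending to one and are derived in Appendix B.4.

- **Power laws.** Let $K$ have eigenvalues $l^{-\alpha}$, $1\le l\le d$, where $\alpha>1$ and $d\ge(2/\alpha)\log n$. Every solution of (1) has rank $(2/\alpha+o(1))\log n$. On the same data, the quadratic GAN has rank $\min(n,d)$.
- **Two eigenvalues.** Let half of the eigenvalues equal $4$ and half equal $1$, and let $n=\lfloor 2^{\rho d}\rfloor$. The rank is $(1/2+o(1))d$ for $0<\rho<1/2$. It jumps to $(1-o(1))d$ for $\rho>1/2$.
- **Curves.** Let the data be any distinct points on the graph of a map $\mathbb R\to\mathbb R^{d-1}$ with Lipschitz constant less than $1$. Every local minimizer has rank one, even if the points span $\mathbb R^d$.

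### 1.2 The Water-Filling Law

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $K$. Define the *water level* $\theta$ by

$$\frac12\sum_{l=1}^d\log_+\frac{\lambda_l}{\theta}=\log n.\tag{2}$$

This is the level at which reverse water-filling [3] compresses $Y$ into $\log n$ nats. We show in three steps that it governs the rank.

First, we derive a matrix optimality condition for (1) that holds for arbitrary data (Section 2). It already bounds the rank by $O(\log n)$ for power laws. Second, we show that the learned covariance is close to $(K-\theta I)_+$ (Section 3). This says that the eigenvalues below the water level are learned as small numbers, but not that they vanish. Finally, we combine the two steps with an analysis of the optimal transport cells and prove the sharp law for the exact rank (Section 4). This is our main result.

### 1.3 Prior Work

Related work falls into three groups.

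(1) *Population solutions.* The PCA theorem of [2] was extended to $W_1$ by Cho and Suh [4]. The work closest to ours is that of Reshetova, Bai, Wu and Özgür [5]. They showed that adding an entropic penalty to the population W2GAN soft-thresholds its eigenvalues, and they noted the connection with reverse water-filling. See also [6] on transport under an information constraint. Their optimal coupling is jointly Gaussian and explicit. Problem (1) has no penalty, and its optimal coupling is a random partition into $n$ polyhedra.

(2) *Finite samples.* Slow generalization was shown in [7] for rich generators, and in [2] and [8, Theorem 5] for linear generators and isotropic Gaussian data. Wang and Wei [9] showed that the Gaussian nearest to a given distribution in $W_2$ need not share its covariance eigenvalues or eigenvectors. We know of no earlier result that determines the rank of the solution of (1), even in order of magnitude.

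(3) *Tools.* We use the description of semi-discrete transport by power diagrams [10]. The weights in Section 2.2 are those that appear in the Hessian of the Kantorovich functional [11]. Optimizing over Gaussian partitions without the equal-mass constraint leads to the kernel clustering problem of Khot and Naor [12]. Our second step adapts the classical rate-distortion converse [3] and the soft-covering argument [13, 14, 15].

## 2 A General Optimality Condition

In this section, $y_1,\dots,y_n$ are any $n\ge2$ distinct points. We write $\Delta_{ij}=y_i-y_j$ and $\tilde K=\frac1n\sum_i y_iy_i^\top$.

### 2.1 W2GAN Revisited

We take $r=d$ from now on. This loses little. Once $r$ reaches the rank of some $d\times d$ minimizer, every $d\times r$ minimizer, padded with zero columns, is a $d\times d$ minimizer. Hence our upper bounds on the rank of global minimizers hold for every $r\le d$, and our other results on global minimizers hold whenever $r$ is at least those bounds.

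Let $\gamma=\mathcal N(0,I_d)$. The objective in (1) is

$$F(G)=\operatorname{Tr}\tilde K+\|G\|_F^2-2h(G),\qquad h(G)=\max\ \mathbb E\langle y_J,GX\rangle,\tag{3}$$

where the maximum is over couplings of $X\sim\gamma$ with a label $J$ that is uniform on $\{1,\dots,n\}$. The function $F$ is continuous and coercive, so it has a minimizer. Translating the data does not change $h$, so allowing affine generators does not change the optimal $G$.

### 2.2 Cells and Walls

Suppose that the vectors $a_i=G^\top y_i$ are distinct. By Kantorovich duality [10, 16], there are affine functions $\ell_i(x)=\langle a_i,x\rangle-\psi_i$ such that the *cells*

$$C_i=\{x:\ell_i(x)\ge\ell_j(x)\text{ for all }j\}$$

have $\gamma(C_i)=1/n$, and the optimal coupling sets $J=i$ on $C_i$.

For $i\ne j$, let $\omega_{ij}$ be the $(d-1)$-dimensional surface measure on the *wall* $C_i\cap C_j$, multiplied by the Gaussian density and divided by $|a_i-a_j|$. Its total mass $w_{ij}=w_{ji}$ is the *weight* of the pair. For any Lipschitz vector field $u$, the divergence theorem gives

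$$\sum_{j\ne i}\int\langle u,a_i-a_j\rangle\,d\omega_{ij}=\int_{C_i}\big(\langle u,x\rangle-\operatorname{div}u\big)\,d\gamma.\tag{4}$$

### 2.3 Rank Bounds

**Theorem 1.** *Let $G$ be a local minimizer of $F$. Then the $a_i$ are distinct, $G=\mathbb E[y_JX^\top]$, and the matrix $\Gamma=\sum_{i<j}w_{ij}\Delta_{ij}\Delta_{ij}^\top$ satisfies*

$$\Gamma G=G,\qquad \Gamma\preceq I.\tag{5}$$

*Consequently, for every orthogonal projection $\Pi$ of rank $m\ge1$,*

$$\operatorname{rank}G\le m\,\max_{i\ne j}\frac{|\Delta_{ij}|^2}{|\Pi\Delta_{ij}|^2}.\tag{6}$$

The identity in (5) is the first-order condition. The inequality says that no unused latent variable can be put to profitable use.

If the data lie on the graph of a $\Lambda$-Lipschitz map over an $m$-dimensional subspace, (6) gives $\operatorname{rank}G\le m(1+\Lambda^2)$ for all $n$ and $d$. For Gaussian data it gives the following bound, with no assumption on the spectrum.

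**Corollary 1.** *For every $c>0$ there is a constant $C$ with the following property. Let the data be independent samples from $\mathcal N(0,K)$, and let $c\log n\le m\le d$. With probability at least $1-1/n$, every local minimizer satisfies*

$$\operatorname{rank}G\le C\Big(m+\lambda_m^{-1}\sum_{l>m}\lambda_l\Big).$$

Both results are proved in Appendix B.1.

## 3 Empirical Solution: Soft-Thresholded PCA

From now on the data are Gaussian, $n\to\infty$, and $d$ and $K$ may depend on $n$. We write "w.h.p." for "with probability tending to one". With $\theta$ as in (2), set

$$\Sigma_*=(K-\theta I)_+,\qquad D=\sum_l\min(\lambda_l,\theta).$$

**Definition 1.** The spectrum is *regular* if, for some constant $c_0>0$ and all large $n$:

- (R1) $\lambda_1\le n^{o(1)}\theta$;
- (R2) at least $c_0\log n$ eigenvalues lie in $[(1+c_0)\theta,\ \theta/c_0]$;
- (R3) $D\le c_0^{-1}\theta\log n$.

This covers the power laws of Section 1.1, with no upper bound on $d$. It also covers every sequence of covariances with bounded condition number when $\log n\asymp d$. We write $\|\cdot\|_1$ for the nuclear norm.

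**Theorem 2.** *If the spectrum is regular, then w.h.p. every global minimizer of $F$ satisfies*

$$F(G)=D+o(\theta\log n),\qquad \|GG^\top-\Sigma_*\|_1=o(\theta\log n).\tag{7}$$

*Its generalization error is*

$$W_2^2(\mathbb P_Y,\mathbb P_{GX})=(1+o(1))\sum_l\Big(\sqrt{\lambda_l}-\sqrt{(\lambda_l-\theta)_+}\Big)^2.\tag{8}$$

The proof is in Appendix B.2. By (R2), both $D$ and $\|\Sigma_*\|_1$ are at least a constant times $\theta\log n$, so the errors in (7) are of lower order. To first order, training on $n$ samples has the same effect as the entropic penalty of [5] with coefficient $2\theta$.

## 4 Rank

Let $k(t)$ be the number of eigenvalues greater than $t\theta$.

**Theorem 3.** *Suppose that the spectrum is regular, and fix $\epsilon\in(0,1)$. Then w.h.p. every global minimizer of $F$ satisfies*

$$k(1+\epsilon)-\epsilon\log n\ \le\ \operatorname{rank}G\ \le\ k(1-\epsilon)+\epsilon\log n.$$

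The lower bound follows from Theorem 2. The upper bound cannot follow from any estimate in norm, because matrices of full rank are dense. We outline its proof here and give the details in Appendix B.3.

In the ideal coupling of rate-distortion theory, the residual $Y-GX$ is independent of $X$ and has covariance $K-\Sigma_*$. At a point on a wall, two samples are tied for the assignment. If they behave like independent draws from the ideal coupling, their difference has covariance $2(K-\Sigma_*)$. This suggests that $\Gamma$ is nearly proportional to $K-\Sigma_*$, whose eigenvalues are $\min(\lambda_l,\theta)$. Since $\Gamma\preceq I$, it would then be strictly smaller than the identity in the directions below the water level. The identity $\Gamma G=G$ excludes such directions from the range of $G$.

The difficulty is that Theorem 2 describes typical latent points, while $\Gamma$ depends only on the walls. A few very thin cells could carry most of the weight. Lemma 1 rules this out by showing that such cells would require a nearly affinely dependent set of samples. Lemma 2 then transfers statements about typical latent points to the walls.

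## 5 Discussion

The quadratic discriminator was introduced in [2] to speed up generalization. Our results show that it also determines the dimension of the learned distribution. With an unconstrained discriminator and a power-law spectrum, doubling that dimension requires squaring the sample size, to first order in the exponent. Offering more latent variables has no effect. Exact sparsification, which [5] identified as a consequence of entropic regularization, is already present in the unregularized empirical problem.

Theorem 3 concerns global minimizers and regular spectra. For local minimizers, for exponentially decaying spectra, and for power laws with $\alpha\le1$ and $d\gg\log n$, we have only the bounds of Section 2. We make no claim about nonlinear generators. It would be interesting to know whether their Jacobians obey a similar law.

## Appendix A: Standard Facts

Below, $g$ is a standard Gaussian vector in $\mathbb R^N$.

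- **(F1)** [17] Let $0\le b_l\le1$ and $b=\sum_l b_l$. Then $\sum_l b_lg_l^2$ exceeds $b+2\sqrt{bt}+2t$ with probability at most $e^{-t}$, and falls below $b-2\sqrt{bt}$ with probability at most $e^{-t}$. In particular, if $b=O(\log n)$ and $\eta>0$ is fixed, a deviation of $\eta\log n$ has probability $n^{-\Omega(1)}$.
- **(F2)** For every $a$, $\mathbb P(|g+a|^2\le sN)\le(es)^{N/2}$. This follows by multiplying the volume of the ball by the maximum of the density.
- **(F3)** [3] The Gaussian maximizes entropy for given second moments. In particular, a distribution with mean $c$ and covariance $V$ has relative entropy at least $\frac12\big(|c|^2+\operatorname{Tr}(V-I-\log V)\big)$ with respect to $\gamma$.
- **(F4)** [18] A nonnegative random variable with a log-concave density has standard deviation at most its mean.
- **(F5)** [19, 20] For positive semidefinite $A$ and $B$, both $\|A^{1/2}-B^{1/2}\|_F^2$ and $\sum_l|\lambda_l(A)-\lambda_l(B)|$ are at most $\|A-B\|_1$.
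- **(F6)** [21] Suppose that a function of $n$ independent variables changes by at most $b$ when one variable changes. Then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(nb^2))$.

## Appendix B: Proofs

We write $L=\log n$, and $\|\cdot\|$ is the operator norm. The symbols $\mathbb E,\mathbb P$ keep the sample fixed, while $\mathbb E_y,\mathbb P_y$ also average over it.

### B.1 Proof of Theorem 1 and Corollary 1

Fix an optimal coupling for $G$. The quadratic function $G'\mapsto\mathbb E|y_J-G'X|^2$ dominates $F$ and agrees with it at $G$. It therefore has a local minimum at $G$, which gives $G=\mathbb E[y_JX^\top]$.

If $G$ is singular, fix a unit vector $e\in\ker G$ and put $T=\langle e,X\rangle$. For any $v$ we have $\|G+\tau ve^\top\|_F^2=\|G\|_F^2+\tau^2|v|^2$. Local minimality gives, for small $\tau$,

$$h(G+\tau ve^\top)\le h(G)+\tfrac12\tau^2|v|^2.\tag{9}$$

**The $a_i$ are distinct.** Suppose that $a_i=a_j$ with $i\neq j$. Then $G^\top\Delta_{ij}=0$, so $G$ is singular. By resampling $T$, we may assume that it is independent of $(GX,J)$. On the event $J\in\{i,j\}$, reset the label to $i$ if $T>0$ and to $j$ otherwise. The new label $J'$ is uniform, and the coupling is still optimal for $G$. For $v=\Delta_{ij}$,

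$$\mathbb E\big[T\langle v,y_{J'}\rangle\big]=\frac{2|v|^2}{n\sqrt{2\pi}}>0.$$

So $h(G+\tau ve^\top)-h(G)$ is at least a positive multiple of $\tau$ for $\tau>0$. This contradicts (9).

**The identity.** Let $c_i=\mathbb E[X\mid J=i]$. Taking constant fields in (4) gives

$$\sum_{j\ne i}w_{ij}(a_i-a_j)=c_i/n.\tag{10}$$

Hence $G=\frac1n\sum_iy_ic_i^\top=\sum_{i\ne j}w_{ij}\,y_i\Delta_{ij}^\top G=\Gamma G$.

**The inequality.** If $G$ is invertible, then $\Gamma=I$. Otherwise every $a_i$ is orthogonal to $e$. The cells are then cylinders in the direction $e$, and the weights can be computed from their sections in $e^\perp$.

For each $i<j$ with $w_{ij}>0$, choose a compact piece of the relative interior of the wall in $e^\perp$, with weight $w'_{ij}>0$. Set $w'_{ij}=0$ for the other pairs. These pieces are disjoint, and only cells $i$ and $j$ meet a small neighborhood of the piece for $(i,j)$. Fix $v$ and put

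$$b_{ij}=\langle v,\Delta_{ij}\rangle,\qquad Q=\sum_{i<j}w'_{ij}b_{ij}^2.$$

For small real $t$, move each piece along its normal so that Gaussian mass exactly $t\,w'_{ij}b_{ij}$ passes from cell $j$ to cell $i$. A negative amount passes in the other direction. Across the prism swept out by the piece, $|\ell_i-\ell_j|$ increases linearly from $0$ to $|tb_{ij}|(1+o(1))$. Its Gaussian integral over the prism is therefore $\frac12t^2w'_{ij}b_{ij}^2+o(t^2)$.

Fix $T_0>0$ and let $\bar T=T\mathbf 1_{\{|T|\le T_0\}}$. Define $J'$ by using the modified partition of $e^\perp$ with $t=\tau\bar T$. Since $\mathbb E\bar T=0$, the label $J'$ is uniform. Thus

$$\mathbb E\langle a_{J'},X\rangle-h(G)=\mathbb E[\ell_{J'}(X)-\ell_J(X)]=-\tfrac12\tau^2Q\,\mathbb E\bar T^2+o(\tau^2),$$

$$\mathbb E\big[T\langle v,y_{J'}\rangle\big]=\tau Q\,\mathbb E\bar T^2.$$

It follows that $h(G+\tau ve^\top)\ge h(G)+\frac12\tau^2Q\,\mathbb E\bar T^2+o(\tau^2)$. By (9), $Q\,\mathbb E\bar T^2\le|v|^2$. Letting $T_0\to\infty$ and letting the pieces exhaust the walls gives $v^\top\Gamma v\le|v|^2$.

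**The rank bound.** Let $\kappa$ be the maximum in (6), which we may assume finite. The matrix $\Gamma$ is positive semidefinite and acts as the identity on the range of $G$. Hence

$$\operatorname{rank}G\le\operatorname{Tr}\Gamma\le\kappa\operatorname{Tr}(\Pi\Gamma)\le\kappa m.$$

This proves Theorem 1.

For Corollary 1, let $\Pi$ project onto the first $m$ eigenvectors of $K$, and let $s=e^{-1-6/c}$. By (F2) and (F1), for each pair $i<j$, each of the bounds

$$|\Pi\Delta_{ij}|^2\ge2sm\lambda_m,\qquad |(I-\Pi)\Delta_{ij}|^2\le4\sum_{l>m}\lambda_l+18\lambda_mL$$

fails with probability at most $n^{-3}$. Take a union bound and apply (6), using $L\le m/c$. ∎

### B.2 Proof of Theorem 2

By rotating and scaling, assume that $K$ is diagonal and $\theta=1$. Put $k=k(1)$ and $G_*=\Sigma_*^{1/2}$. The constants $c,C>0$ do not depend on $n$, and all $o(\cdot)$ terms are uniform over minimizers. Regularity gives

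$$c_0L\le k\le D\le CL,\qquad \operatorname{Tr}K=n^{o(1)}.$$

Both $\mathbb E_y\|\tilde K-K\|_F^2$ and the variance of $\operatorname{Tr}\tilde K$ are at most $2(\operatorname{Tr}K)^2/n$. So, with $\delta=n^{-1/3}$, w.h.p.

$$\|\tilde K-K\|\le\delta,\qquad|\operatorname{Tr}\tilde K-\operatorname{Tr}K|\le\delta.\tag{11}$$

Corollary 1 with $m=k$ shows that w.h.p. every minimizer has rank at most $CL$.

**An upper bound on the minimum.** Fix $\eta\in(0,c_0)$ and let $G_\eta=(K-(1+\eta)I)_+^{1/2}$. Consider the Gaussian pair $Y=G_\eta X+N$, where $N\sim\mathcal N(0,K-G_\eta^2)$ is independent of $X$. Its log-density with respect to the product of its marginals is

$$\iota_\eta(x,y)=\frac12\sum_{l:\lambda_l>1+\eta}\left(\log\frac{\lambda_l}{1+\eta}+\frac{y_l^2}{\lambda_l}-\frac{(y-G_\eta x)_l^2}{1+\eta}\right).$$

By (2) and (R2), the logarithmic terms contribute at most $(1-2b)L$, where $b=\frac{c_0}4\log(1+\eta)$. Under the joint law, each of the two quadratic sums is chi-squared with the same number of degrees of freedom, which is at most $CL$. By (F1),

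$$\mathbb P\big(\iota_\eta(X,Y)>(1-b)L\big)\le n^{-c}.$$

Given the sample, draw $J$ uniformly, and draw $X'$ from the conditional law of $X$ given $Y=y_J$. The density of $X'$ with respect to $\gamma$ is $f(x)=\frac1n\sum_ie^{\iota_\eta(x,y_i)}$, and $\mathbb E_yf(x)=1$.

Split each summand according to whether $\iota_\eta\le(1-b)L$. The truncated part of $f(x)$ has variance at most $n^{-b}$. The remaining part has expected $\gamma$-integral at most $n^{-c}$. Hence

$$\mathbb E_y\|f-1\|_{L^1(\gamma)}\le n^{-b/2}+2n^{-c}.$$

Given the sample, couple $X'$ maximally with $X''\sim\gamma$. After averaging over the sample, $(X',y_J)$ has the law of $(X,Y)$. By Cauchy–Schwarz and Gaussian fourth moments,

$$\mathbb E_yF(G_\eta)\le\mathbb E_y|y_J-G_\eta X''|^2\le\mathbb E|N|^2+C\operatorname{Tr}K\cdot\mathbb P_y(X'\ne X'')^{1/2}\le(1+\eta)D+o(1).$$

Since $\eta$ is arbitrary,

$$\mathbb E_y\min F\le D+o(L).\tag{12}$$

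**A lower bound with a remainder.** Assume (11). Let $G$ be a minimizer, and put $\Sigma=GG^\top$ and $K_\delta=K+\delta I$. Since $G=\mathbb E[y_JX^\top]$, we have $F(G)=\operatorname{Tr}\tilde K-\operatorname{Tr}\Sigma$. Also, $X-G^\top K_\delta^{-1}y_J$ has second-moment matrix

$$I-2G^\top K_\delta^{-1}G+G^\top K_\delta^{-1}\tilde KK_\delta^{-1}G\ \preceq\ I-G^\top K_\delta^{-1}G.$$

Conditioning on $J$ lowers the entropy of $X$ by at most $L$. By (F3), the matrix on the right is therefore positive definite, with determinant at least $n^{-2}$. Equivalently,

$$R:=K_\delta-\Sigma\succ0,\qquad\det R\ge n^{-2}\det K_\delta.$$

Put $R_*=K_\delta-\Sigma_*=\operatorname{diag}(\min(\lambda_l,1)+\delta)$ and $M=R_*^{-1/2}RR_*^{-1/2}$. Since $\prod_{l\le k}\lambda_l=n^2$, we have $\log\det M\ge-k\delta$. Moreover, $R_*^{-1}\succeq(1+\delta)^{-1}I$, with equality on the range of $\Sigma_*$. Therefore

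$$\operatorname{Tr}(M-I)=\operatorname{Tr}\big(R_*^{-1}(\Sigma_*-\Sigma)\big)\le\frac{\operatorname{Tr}\Sigma_*-\operatorname{Tr}\Sigma}{1+\delta}.$$

Using $D=\operatorname{Tr}K-\operatorname{Tr}\Sigma_*$, we obtain

$$0\le\operatorname{Tr}(M-I-\log M)\le\frac{F(G)-D+\delta}{1+\delta}+k\delta.\tag{13}$$

**Conclusion.** By (13), $\min F\ge D-1$ w.h.p. Since $F\ge0$ and $D\le CL$, this and (12) give $\mathbb E_y|\min F-D|=o(L)$. The first claim of (7) follows, and the trace in (13) is $o(L)$ w.h.p.

For each $\eta>0$ there is $C_\eta$ such that $|t-1|\le\eta+C_\eta(t-1-\log t)$ for all $t>0$. The matrix $M-I$ has rank at most $k+\operatorname{rank}G\le CL$. Summing over its nonzero eigenvalues gives

$$\|M-I\|_1\le C\eta L+C_\eta\, o(L).$$

Hence $\|\Sigma-\Sigma_*\|_1\le(1+\delta)\|M-I\|_1=o(L)$, which completes (7). By (F5),

$$\|\Sigma^{1/2}-G_*\|_F^2=o(L).\tag{14}$$

Thus $W_2^2(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma_*))=o(L)$. The sum in (8) equals $W_2^2(\mathbb P_Y,\mathcal N(0,\Sigma_*))$ and is at least $cL$ by (R2). The triangle inequality gives (8). ∎

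### B.3 Proof of Theorem 3

We keep the notation of B.2. By (F5) and (7),

$$\epsilon\,\big(k(1+\epsilon)-\operatorname{rank}G\big)\le\|\Sigma-\Sigma_*\|_1=o(L),$$

which gives the lower bound.

For the upper bound, replace $G$ by $\Sigma^{1/2}$, which is a minimizer of the same rank. Split vectors as $y=(y',y'')$, where $y'$ consists of the first $k$ coordinates. Let $K'$ be the corresponding block of $K$. We regard $Z=G_*X$ as a vector in $\mathbb R^k$. Sums over $i\ne j$ run over ordered pairs.

**Properties of the sample.** By (F1) and (R3), w.h.p., for all $i$,

$$|K'^{-1/2}y_i'|^2\le CL,\qquad|y_i''|^2\le CL.\tag{15}$$

Let $\mathcal M$ be the set of coordinates whose eigenvalues lie in the interval of (R2), and let $m=|\mathcal M|$, so that $c_0L\le m\le k$. Define $B:\mathbb R^d\to\mathbb R^{\mathcal M}$ by

$$(Bx)_l=\frac{x_l}{\sqrt{\lambda_l(\lambda_l-1)}}.$$

Then $\|B\|\le C$ and $\|BG_*\|\le1$. The vectors $\xi_i=BG_*y_i$ are independent standard Gaussians in $\mathbb R^m$, and (15) gives $|\xi_i|^2\le CL$.

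For each fixed $q$ there is $\sigma_q>0$ such that w.h.p., for all distinct $i,j_1,\dots,j_q$ and all $t\in\mathbb R^q$,

$$\Big|\sum_{s=1}^qt_s(\xi_i-\xi_{j_s})\Big|\ge\sigma_q\sqrt L\sum_{s=1}^q|t_s|.\tag{16}$$

To see this, condition on all samples except $\xi_{j_s}$. The distance from $\xi_i-\xi_{j_s}$ to the span of the other differences is the norm of a shifted standard Gaussian in dimension at least $m-q+1$. By (F2), if $\sigma_q$ is small enough, this distance is below $q\sigma_q\sqrt L$ with probability at most $n^{-q-2}$. Take a union bound over tuples, and then choose $s$ to maximize $|t_s|$.

**Properties of the weights.** Since $\Gamma\preceq I$, every matrix $A$ with $d$ columns satisfies

$$\sum_{i\ne j}w_{ij}|A\Delta_{ij}|^2=2\operatorname{Tr}(A\Gamma A^\top)\le2\|A\|_F^2.\tag{17}$$

Write

$$B(a_i-a_j)=\xi_i-\xi_j+e_{ij},\qquad e_{ij}=B(G-G_*)\Delta_{ij}.$$

We have

$$\sum_{i\ne j}w_{ij}\le C,\qquad\sum_{i\ne j}w_{ij}|e_{ij}|=o(\sqrt L).\tag{18}$$

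The first bound follows from (17) with $A=BG_*$ and (16) with $q=1$. The second follows from the first by Cauchy–Schwarz, using (17) with $A=B(G-G_*)$ and (14).

We now prove four lemmas. The first says that small families of cells carry little weight.

**Lemma 1.** *Fix $\beta\in(0,1)$. W.h.p., uniformly over sets $S$ of at most $n^{1-\beta}$ labels,*

$$\sum_{i\in S}\sum_{j\ne i}w_{ij}=o(1).$$

*Proof.* Let $\mu_i$ be $\gamma$ conditioned on $C_i$, with mean $c_i$ and covariance $V_i$. Its relative entropy with respect to $\gamma$ is $L$. By (F3), $|c_i|^2\le2L$, and for large $n$ at most $q=\lceil3/\beta\rceil$ eigenvalues of $V_i$ are below $n^{-\beta}$. Let $N_i$ be the span of their eigenvectors.

The measure $\mu_i$ is log-concave, and the affine function $\ell_i-\ell_j$ is nonnegative on its support. By (F4),

$$(\ell_i-\ell_j)(c_i)\ge|V_i^{1/2}(a_i-a_j)|\ge n^{-\beta/2}\operatorname{dist}(a_i-a_j,N_i).$$

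Apply (4) with $u(x)=c_i-x$. On the wall $C_i\cap C_j$ we have $\langle u,a_i-a_j\rangle=(\ell_i-\ell_j)(c_i)$. Therefore

$$\sum_{j\ne i}w_{ij}(\ell_i-\ell_j)(c_i)=\frac{d-\operatorname{Tr}V_i}{n}\le\frac{\operatorname{rank}G}{n}\le\frac{CL}n.$$

Here we used that the component of $x$ in $\ker G$ is still standard Gaussian under $\mu_i$.

Fix $i$ and put $\zeta_j=\xi_i-\xi_j$. The last two displays and (10), after applying $B$, give

$$\sum_{j\ne i}w_{ij}\operatorname{dist}(\zeta_j,BN_i)\le b_i,\qquad\Big|\sum_{j\ne i}w_{ij}\zeta_j\Big|\le b_i,\tag{19}$$

where $b_i=CLn^{\beta/2-1}+\sum_{j\ne i}w_{ij}|e_{ij}|$.

Let $\sigma=\sigma_{q+1}$, and let $\mathcal T$ be the set of $j\ne i$ with $\operatorname{dist}(\zeta_j,BN_i)<\sigma\sqrt L$. Then $|\mathcal T|\le q$. Otherwise, $q+1$ of these vectors would have linearly dependent projections onto $BN_i$, and the corresponding linear combination would violate (16).

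The first bound in (19) gives $\sum_{j\notin\mathcal T}w_{ij}\le b_i/(\sigma\sqrt L)$. By (16) and the second bound,

$$\sigma\sqrt L\sum_{j\in\mathcal T}w_{ij}\le\Big|\sum_{j\in\mathcal T}w_{ij}\zeta_j\Big|\le b_i+C\sqrt L\sum_{j\notin\mathcal T}w_{ij}\le Cb_i.$$

Hence $\sum_{j\ne i}w_{ij}\le Cb_i/\sqrt L$. By (18), the sum of these bounds over $S$ is at most $C\sqrt L\,n^{-\beta/2}+o(1)$. ∎

**Lemma 2.** *W.h.p., uniformly over Borel sets $\mathcal A_1,\dots,\mathcal A_n\subseteq\mathbb R^k$,*

$$\sum_{i\ne j}\omega_{ij}\{x:G_*x\in\mathcal A_i\}\le C\,\mathbb P\big(\operatorname{dist}(Z,\mathcal A_J)<1\big)^{1/2}+o(1).$$

*Proof.* Let $S$ be the set of $i$ with $\big||\xi_i|^2-m\big|>\sigma_1^2L/4$. By (F1) and Markov's inequality, w.h.p. $|S|\le n^{1-\beta}$ for some fixed $\beta>0$. By Lemma 1, the pairs that meet $S$ have total weight $o(1)$. For all other pairs, (16) gives

$$2\langle\xi_i,\xi_i-\xi_j\rangle=|\xi_i-\xi_j|^2+|\xi_i|^2-|\xi_j|^2\ge\sigma_1^2L/2.$$

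Let $\chi_i(x)=(1-\operatorname{dist}(G_*x,\mathcal A_i))_+$. Apply (4) on $C_i$ with $u=\chi_iB^\top\xi_i$, and sum over $i$. By (18) and $|\xi_i|^2\le CL$, the left side is

$$\sum_{i\ne j}\langle\xi_i,\xi_i-\xi_j+e_{ij}\rangle\int\chi_i\,d\omega_{ij}\ \ge\ \frac{\sigma_1^2L}4\sum_{i\ne j}\int\chi_i\,d\omega_{ij}-o(L).$$

We have $|\operatorname{div}u|\le|G_*B^\top\xi_i|\le C\sqrt L$ and $\mathbb E|BX|^2\le CL$. So the right side is at most

$$\mathbb E\big[\chi_J(X)\langle\xi_J,BX\rangle\big]+C\sqrt L\le CL\,\mathbb P(\chi_J(X)>0)^{1/2}+C\sqrt L.$$

Dividing by $L$ proves the lemma. ∎

Next we compare the optimal coupling with the ideal one. For $z\in\mathbb R^k$, let $P_z=\mathcal N((z,0),K-\Sigma_*)$. By (2),

$$\iota(z,y):=\log\frac{dP_z}{d\mathbb P_Y}(y)=L+\tfrac12|K'^{-1/2}y'|^2-\tfrac12|y'-z|^2.$$

The average of $P_Z$ over $Z$ is $\mathbb P_Y$, so

$$\mathbb Ee^{\iota(Z,y)}=1\quad\text{for every }y.\tag{20}$$

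If $\iota(z,y_i)\ge0$, then $|y_i'-z|^2\le CL$ by (15). In that case

$$\iota(\tilde z,y_i)\ge\iota(z,y_i)-C\sqrt L\quad\text{whenever }|\tilde z-z|\le1.\tag{21}$$

**Lemma 3.** *W.h.p., the optimal coupling satisfies $\mathbb E\big(L-\iota(Z,y_J)\big)_+=o(L)$.*

*Proof.* By (7) and (14),

$$\mathbb E|y_J-G_*X|^2\le\big(F(G)^{1/2}+\|G-G_*\|_F\big)^2=D+o(L).$$

By (11), $\mathbb E|y_J''|^2=D-k+o(1)$ and $\mathbb E|K'^{-1/2}y_J'|^2=k+o(1)$. Hence $\mathbb E|y_J'-Z|^2\le k+o(L)$, and so $\mathbb E\,\iota(Z,y_J)\ge L-o(L)$. On the other hand, (20) gives

$$\mathbb E\big(\iota(Z,y_J)-L\big)_+\le\frac1n\sum_i\mathbb Ee^{\iota(Z,y_i)}=1.$$

The two bounds together prove the lemma. ∎

Put $p=\lceil\epsilon L\rceil$. Consider the $p\times d$ matrices of operator norm at most $1$ whose nonzero columns have indices $l$ with $l\le L^2$ and $\lambda_l\le1-\epsilon$. Fix a deterministic $1/L$-net $\mathcal U$ of this set in operator norm. By the volume bound, we may take $|\mathcal U|\le(3L)^{pL^2}$.

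For $U_0\in\mathcal U$, call a pair $(y,\tilde y)$ *atypical* if

$$|y'-\tilde y'|^2<2k(1-\epsilon/4)\quad\text{or}\quad|U_0(y-\tilde y)|^2>2p(1-3\epsilon/4).$$

Let $\mathcal B_\eta(U_0)$ be the set of $z\in\mathbb R^k$ for which there is an atypical pair $(y_i,y_j)$, $i\ne j$, with both $\iota(z,y_i)$ and $\iota(z,y_j)$ at least $(1-\eta)L$.

**Lemma 4.** *There is a fixed $\eta\in(0,1/8]$ such that w.h.p.*

$$\max_{U_0\in\mathcal U}\mathbb P\big(Z\in\mathcal B_{2\eta}(U_0)\big)=o(1).$$

*Proof.* Under $P_z\otimes P_z$, the vector $y'-\tilde y'$ has law $\mathcal N(0,2I_k)$. The vector $U_0(y-\tilde y)$ is a centered Gaussian with covariance at most $2(1-\epsilon)I_p$. By (F1), the pair is atypical with probability at most $n^{-\beta}$, for some $\beta\in(0,1]$ independent of $z$, $U_0$ and $n$. Set $\eta=\beta/8$.

A change of measure from $\mathbb P_Y\otimes\mathbb P_Y$ to $P_z\otimes P_z$ and a union bound over pairs give, for every $z$,

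$$\mathbb P_y\big(z\in\mathcal B_{2\eta}(U_0)\big)\le n^2\cdot n^{-2(1-2\eta)}\cdot n^{-\beta}=n^{-\beta/2}.$$

Thus $\mathbb P(Z\in\mathcal B_{2\eta}(U_0))$, as a function of the sample, has mean at most $n^{-\beta/2}$.

Replacing $y_i$ by $\tilde y_i$ changes the set $\mathcal B_{2\eta}(U_0)$ only where $\iota(z,y_i)$ or $\iota(z,\tilde y_i)$ is at least $(1-2\eta)L$. By (20) and Markov's inequality, this changes the function by at most $2n^{2\eta-1}$. By (F6), the function exceeds its mean by $1/L$ with probability at most $\exp(-\sqrt n/(2L^2))$. Since $\log|\mathcal U|=O(L^4)$, a union bound finishes the proof. ∎

**Completion of the proof.** Work on the intersection of the preceding events, with $\eta$ as in Lemma 4. Suppose that $\operatorname{rank}G>k(1-\epsilon)+\epsilon L$. Then the range of $G$ meets the span of the coordinates with $\lambda_l\le1-\epsilon$ in dimension at least $p$. Let $U$ be a $p\times d$ matrix with orthonormal rows in this intersection. Since $\Gamma G=G$, we have $\Gamma U^\top=U^\top$, and so

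$$\sum_{i\ne j}w_{ij}|U\Delta_{ij}|^2=2p.\tag{22}$$

Write $U=U_1+U_2$, where $U_1$ keeps the columns $l\le L^2$. Choose $U_0\in\mathcal U$ with $\|U_1-U_0\|\le1/L$. For $l>L^2$ we have $\lambda_l\le D/l\le C/L$. By (11),

$$\mathbb E|U_2y_J|^2\le p\,(C/L+\delta)\le C.\tag{23}$$

If $|U_2y_i|^2>\sqrt L$, set $\mathcal A_i=\mathbb R^k$. Otherwise set

$$\mathcal A_i=\{z:\iota(z,y_i)<(1-\eta)L\}\cup\mathcal B_\eta(U_0).$$

By (21), for large $n$, the event $\operatorname{dist}(Z,\mathcal A_J)<1$ implies at least one of

$$|U_2y_J|^2>\sqrt L,\qquad\iota(Z,y_J)<(1-\eta/2)L,\qquad Z\in\mathcal B_{2\eta}(U_0).$$

These events have probability $o(1)$, by (23), Lemma 3 and Lemma 4 respectively.

Call $(i,j)$ *good* if $\mathcal A_i\cup\mathcal A_j\ne\mathbb R^k$. By Lemma 2 and the symmetry $\omega_{ij}=\omega_{ji}$, the pairs that are not good have total weight $o(1)$. Since $|U\Delta_{ij}|^2\le|\Delta_{ij}''|^2\le CL$, they contribute $o(L)$ to (22).

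For a good pair, choose $z\notin\mathcal A_i\cup\mathcal A_j$. Then $\iota(z,y_i)$ and $\iota(z,y_j)$ are at least $(1-\eta)L$, and $z\notin\mathcal B_\eta(U_0)$. So $(y_i,y_j)$ is not atypical. This has two consequences.

First, $|\Delta_{ij}'|^2\ge2k(1-\epsilon/4)$. Applying (17) to the projection onto the first $k$ coordinates shows that the good pairs have total weight at most $(1-\epsilon/4)^{-1}$.

Second, writing $U=U_0+(U_1-U_0)+U_2$, we have for large $n$

$$|U\Delta_{ij}|\le\sqrt{2p(1-3\epsilon/4)}+CL^{-1/2}+2L^{1/4}\le\sqrt{2p(1-\epsilon/2)}.$$

Substituting both bounds in (22) gives

$$2p\le2p\,\frac{1-\epsilon/2}{1-\epsilon/4}+o(L).$$

Since $p\ge\epsilon L$, this is false for large $n$. The contradiction proves Theorem 3. ∎

### B.4 Proofs for the Examples

**Power laws.** Write $\theta=s^{-\alpha}$. Stirling's formula gives $\sum_{l\le s}\log(s/l)=s+O(\log s)$. Since $d\ge2L/\alpha$, equation (2) yields $s=(2/\alpha+o(1))L$.

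Condition (R1) holds because $\lambda_1/\theta=s^\alpha$. The indices $s/4\le l\le s/2$ give (R2). Summing the tail gives $D=O(\theta s)$, which is (R3). Finally, $k(t)=\min(d,st^{-1/\alpha})+O(1)$. Apply Theorem 3 and let $\epsilon\to0$.

**Bounded condition number.** Suppose that $\lambda_1/\lambda_d=O(1)$ and $L\asymp d$. By (2), $\lambda_d/\theta\le e^{2L/d}$, so $\lambda_1/\theta=O(1)$. Also $D\le d\theta$. This gives (R1) and (R3).

The eigenvalues below $(1+L/d)\theta$ contribute at most $L$ to $\sum_l\log_+(\lambda_l/\theta)=2L$. Each of the others contributes $O(1)$, so there are at least $cL$ of them. This gives (R2).

In the two-eigenvalue example, $\theta\to4^{1-2\rho}\in(1,4)$ for $0<\rho<1/2$, and $\theta\to2^{1-2\rho}<1$ for $\rho>1/2$. For small $\epsilon$ and large $n$, $k(1\pm\epsilon)$ equals $d/2$ in the first case and $d$ in the second. Theorem 3 gives the stated ranks.

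**Curves.** Inequality (6) with $m=1$ gives $\operatorname{rank}G<2$. Since the $a_i$ are distinct, $G\ne0$. ∎
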